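# The Spectrum of Cone-constrained Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis under a convex cone constraint is a non-convex problem. Its stationary points are the constrained analogues of the eigenvectors of the data matrix, and they are where iterative methods stop. Earlier work on Gaussian models concerns the leading one. We ask where the others are.

On a polyhedral cone of statistical dimension $d$, a Gaussian noise matrix has $2d$ stationary points on average, and its mean spectrum is a semicircle. We prove that the typical spectrum is instead a single point. For every convex cone whose squared Gaussian distance from the linear subspaces is much larger than $\log d$, all constrained eigenvalues lie near the upper edge of the semicircle. The logarithm is necessary. In particular, $\omega(\log n)$ sign constraints in $\mathbb R^n$ remove every stationary point that is not asymptotically optimal. For cones farther from subspaces the stationary points themselves merge, both for pure noise and under explicit conditions on a spike. Projected power iteration then approximates the maximum likelihood estimator from every initialization.

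## 1 Introduction

Prior knowledge about a principal component often takes the form of a convex cone. The entries may be non-negative, or monotone, or a few of them may have known signs. Deshpande, Montanari and Richard [6] studied this situation in the model

$$X=\beta v_0v_0^{\mathsf T}+Z. \tag{1}$$

Here $\beta\ge0$, and $v_0$ is a unit vector in a closed convex cone $\mathcal C\subseteq\mathbb R^n$. The noise $Z$ is symmetric, with independent entries $\mathsf N(0,1/n)$ above the diagonal and $\mathsf N(0,2/n)$ on it. The maximum likelihood estimator $\widehat v^{\rm ML}$ maximizes $\langle v,Xv\rangle$ over unit vectors in $\mathcal C$, which is NP-hard in the worst case. Writing $\Pi$ for the projection onto $\mathcal C$, they proposed the iteration

$$v^{t+1}=\frac{\Pi((X+\rho I)v^t)}{\|\Pi((X+\rho I)v^t)\|}. \tag{2}$$

Their risk bound needs a sufficiently strong signal and a correlated initialization. Yi and Neykov [19] analyzed the iteration for covariance models. For the orthant, Montanari and Richard [14] obtained sharp results using approximate message passing instead.

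If $X+\rho I\succ0$, every limit point of (2) solves the following equation [6, Supplement, Proposition 4.3], where $\mathcal C^\circ$ is the polar cone:

$$Xv=\lambda v+w,\qquad v\in\mathcal C,\quad\|v\|=1,\quad w\in\mathcal C^\circ,\quad\langle w,v\rangle=0. \tag{3}$$

We call such a $v$ a *$\mathcal C$-eigenvector*, and $\lambda=\langle v,Xv\rangle$ a *$\mathcal C$-eigenvalue*. The estimator $\widehat v^{\rm ML}$ is one solution. For $\mathcal C=\mathbb R^n$ the others are the lower principal components, whose eigenvalues fill a semicircle. For the orthant the solutions are known as Pareto eigenpairs, and there can be exponentially many [15, 17]. What becomes of the lower principal components of a random matrix under a cone constraint?

The answer involves two parameters. For $g\sim\mathsf N(0,I_n)$, let

$$d=n\delta=\mathbb E\|\Pi g\|^2,\qquad m=\mathbb E\,\Pi g,\qquad\kappa=\|m\|^2\le d. \tag{4}$$

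The first is the statistical dimension [3]. The second, which we call the *asymmetry*, appears in [8]. Kabluchko [10] proved that it is within universal factors of $\min_L\mathbb E\|\Pi g-P_Lg\|^2$, where $P_L$ is the projection onto a linear subspace $L$.

**Remark 1.1.** The cone $\mathbb R_+^k\times\mathbb R^{n-k}$ has $d=n-k/2$ and $\kappa=k/(2\pi)$. Call a cone *acute* if it lies in its dual $\mathcal C^*=-\mathcal C^\circ$. Examples are the orthant, the non-negative monotone cone and the positive semidefinite cone. Every acute cone has $\kappa\ge d/4$ (Lemma S1.1).

The next three sections establish the following.

**The mean spectrum.** On a polyhedral cone, $Z$ has $2d$ eigenvectors on average. For large $d$ their mean eigenvalue density is the semicircle on $[-2\sqrt\delta,2\sqrt\delta]$.

**The typical spectrum.** On any convex cone with $\kappa\gg\log d$, with high probability *every* $\mathcal C$-eigenvalue of $Z$ is $(2+o(1))\sqrt\delta$. The order $\log d$ cannot be lowered. This is our main result.

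**Eigenvectors and power iteration.** If $\kappa$ is proportional to $d$, all $\mathcal C$-eigenvectors of $Z$ lie within $o(1)$ of each other. The same holds for $X$ under explicit conditions on the signal.

The closest precedent is topological trivialization, in which an external field removes the saddles of a random function on the sphere. See Fyodorov and Le Doussal [7] for quadratic functions, and Huang and Sellke [9] for spin glasses. In those results the *expected* number of saddles becomes small. Our main result has no field, and the expected number of saddles remains of order $d$. It also contrasts with the evidence in [4] that certifying the optimal value on the orthant is hard.

Proofs are collected in the Supplementary Material.

## 2 The mean spectrum

For a polyhedral cone, let $V$ be the dimension of the face whose relative interior contains $\Pi g$. Then $\mathbb EV=d$ and $\operatorname{Var}V\le2d$ [3, 13]. Let $Z_V$ be the leading $V\times V$ block of $Z$, with $V$ independent of $Z$.

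**Theorem 1.** *For polyhedral $\mathcal C$ and bounded measurable $f$,*

$$\mathbb E\sum_{v}f(\langle v,Zv\rangle)=2\,\mathbb E\operatorname{tr}f(Z_V), \tag{5}$$

*where the sum runs over the $\mathcal C$-eigenvectors of $Z$.*

Taking $f=1$ gives the count $2d$, and Wigner's law gives the semicircle as $d\to\infty$. This is an elementary instance of the face-by-face counting of critical points in [2]. We include it for comparison with the next theorem.

## 3 The typical spectrum

**Theorem 2.** *There are universal constants $K,c>0$ such that, for every closed convex cone $\mathcal C\ne\{0\}$ and every $\varepsilon\in(0,1]$,*

$$\mathbb P\big\{\text{some $\mathcal C$-eigenvalue of $Z$ has }|\lambda-2\sqrt\delta|>\varepsilon\sqrt\delta\big\}\le Kd^5\exp\big\{-c\,\varepsilon^2\max(\varepsilon^2,\kappa/d)\,\kappa\big\}. \tag{6}$$

Thus the spectrum collapses whenever $d\to\infty$ and $\kappa/\log d\to\infty$. For acute cones, all eigenvalues are within $O(\sqrt{(\log d)/n})$ of $2\sqrt\delta$. It was conjectured in [6] that the largest $\mathcal C$-eigenvalue is asymptotically $2\sqrt\delta$. For these cones, (6) shows that even the smallest one is.

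**Proposition 3.1.** *Let $\mathcal C=\mathbb R_+^k\times\mathbb R^{n-k}$ with $2^k=o(n)$. Then any fixed open subinterval of $[-2,2]$ contains a $\mathcal C$-eigenvalue of $Z$ with probability tending to one.*

So $\log_2n-\omega(1)$ sign constraints leave eigenvalues throughout the semicircle, while $\omega(\log n)$ leave only its edge. We do not determine what happens in between.

Theorems 1 and 2 are compatible because the mean is carried by rare matrices. On the orthant, fix $\varepsilon\in(0,1)$ and condition on the existence of an eigenvalue below $\sqrt2-\varepsilon$. The expected number of eigenvectors is then exponential in $n$.

The mechanism is as follows. At a typical eigenvector, the pair $(v,w)$ resembles, up to scale, the Moreau decomposition of a Gaussian vector. The two parts of that decomposition have means $m$ and $-m$. The eigenvector therefore leaves a trace on the matrix in the *deterministic* direction $m$, of size proportional to $2\sqrt\delta-\lambda$. A typical matrix shows no such trace.

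## 4 Eigenvectors and power iteration

We return to the model (1). For constants $a_0,b_0>0$, consider the assumptions

$$\kappa\ge a_0d,\qquad v_0\in\mathcal C\cap\mathcal C^*,\qquad\beta\le b_0\sqrt\delta, \tag{7}$$

$$\beta\le\sqrt\delta\quad\text{or}\quad\langle v_0,m\rangle\ge a_0\sqrt d. \tag{8}$$

The first two conditions in (7) hold for every acute cone if $a_0\le1/4$. Pure noise is included by taking $\beta=0$ and $v_0=m/\|m\|$, since $m=-\mathbb E(g-\Pi g)$ lies in $\mathcal C\cap\mathcal C^*$.

Let $\alpha_*$ be the largest solution in $[0,1]$ of

$$\alpha=\frac{\mathbb E\langle v_0,\Pi y\rangle}{(\mathbb E\|\Pi y\|^2)^{1/2}},\qquad y=\beta\alpha v_0+g/\sqrt n.$$

For the orthant this is the fixed point equation of [14].

**Theorem 3.** *For all $a_0,b_0,\varepsilon>0$ there is $c>0$ such that, under (7) and (8), the following holds with probability at least $1-c^{-1}e^{-cd}$. Every $\mathcal C$-eigenvector $v$ of $X$ satisfies*

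$$\|v-\widehat v^{\rm ML}\|\le\varepsilon,\qquad|\langle v,v_0\rangle-\alpha_*|\le\varepsilon. \tag{9}$$

In particular, if $X+\rho I\succ0$, all limit points of (2) satisfy (9). The initial unit vector in $\mathcal C$ is arbitrary and may depend on $X$.

Some condition like (8) is needed. Take the orthant and $v_0=e_1$. With probability $1/2$, the maximizer on the face $\{v_1=0\}$ solves (3), however large $\beta$ is.

## 5 A case study: dimension-free convergence on the orthant

Bounding the running time requires excluding approximate stationary points too. Call $v$ an *$\eta$-eigenvector* if it satisfies (3) with the equality replaced by $\|Xv-\lambda v-w\|\le\eta$.

**Theorem 4.** *Let $\mathcal C=\mathbb R_+^n$, and assume (7) and (8). For every $\varepsilon>0$ there are $\eta,c,t_0>0$, depending only on $a_0,b_0,\varepsilon$, such that with probability at least $1-c^{-1}e^{-cn}$:*

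1. *every $\eta$-eigenvector of $X$ satisfies (9);*
2. *for $\rho=3$, every unit $v^0\in\mathcal C$ and every $t\ge t_0$, the iterate $v^t$ satisfies (9).*

We do not know whether a dimension-free bound holds for all acute cones.

---

# Supplementary Material

Section S1 develops the common tools. Sections S2–S5 prove Theorems 1–4 in order.

## S1 Preliminaries

We rescale so that the spectral edge is $2$:

$$G=Z/\sqrt\delta,\qquad b=\beta/\sqrt\delta,\qquad Y=bv_0v_0^{\mathsf T}+G,\qquad a=\kappa/d.$$

**From now on $g,h$ are independent $\mathsf N(0,I/d)$ vectors.** In this section $v_0\in\mathcal C\cap\mathcal C^*$ and $b\le b_0$. The constants $K,c$, and those implicit in $O(\cdot)$, depend only on $b_0$ and may change between lines. Since $\mathcal C$ contains a ray, $d\ge1/2$.

### S1.1 General facts

We use the following standard results.

- For unit $v\in\mathcal C$ and $r>0$, we have $\Pi(rv+w)=rv$ exactly when $w\in\mathcal C^\circ\cap v^\perp$. Also $\langle y,u\rangle\le\langle\Pi y,u\rangle$ for $u\in\mathcal C$.
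- The map $\Pi$ is 1-Lipschitz and is the gradient of the convex function $\|\Pi y\|^2/2$. Its Jacobian $D\Pi$ is almost everywhere symmetric, with spectrum in $[0,1]$.
- A $K$-Lipschitz function of $g$, or of $G$ in Frobenius norm, deviates from its mean by more than $\tau$ with probability at most $2e^{-cd\tau^2}$.
- (Sudakov–Fernique [18].) If two Gaussian processes have equal means, and all increments of the first have smaller variance, then the first has the smaller expected supremum.

For $\theta\ge0$ and $y=\theta v_0+g$, define

$$R(\theta)=(\mathbb E\|\Pi y\|^2)^{1/2},\qquad m_\theta=\mathbb E\Pi y,\qquad\mu(\theta)=\langle v_0,m_\theta\rangle.$$

For $\omega\in[0,\pi]$, put $y_\omega=\theta v_0+g\cos\omega+h\sin\omega$ and $\ell_\omega=2\sin(\omega/2)$.

**Lemma S1.1.**

*(a) The function $\mu$ is nondecreasing and 1-Lipschitz. Moreover $\theta\le\mu\le R$, $RR'=\mu$, $1\le R\le1+\theta$ and $\|m_\theta\|\ge R\sqrt a/3$.*

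*(b) $(\mathbb E\|\Pi y_\omega-\Pi y\|^2)^{1/2}\le R\ell'_\omega$, where $\ell'_\omega=\ell_\omega-a\ell_\omega^3/72$.*

*(c) Some subspace $L$ has $\mathbb E\|\Pi g-P_Lg\|^2\le4a$.*

*(d) If $\mathcal C$ is acute, then $a\ge1/4$.*

Part (c) is due to Kabluchko [10], up to the constant.

*Proof.* (a) The properties of $\mu$ and $R$ follow from the facts above, Cauchy–Schwarz and $R(0)=1$. For the last claim, use $\|m_\theta\|\ge\max(\theta,\sqrt a-\theta)\ge\sqrt a/2$ and $R\le1+\|m_\theta\|$.

(b) Expand $\Pi y$ in Hermite polynomials of $g$, and let $R^2p_j$ be the squared norm of the degree $j$ part. Then $\sum p_j=1$, $p_0\ge a/9$, and

$$\mathbb E\langle\Pi y,\Pi y_\omega\rangle=R^2\psi(\cos\omega),\qquad\psi(q)=\sum_jp_jq^j.$$

Gaussian integration by parts gives

$$R^2\sum_jjp_j=\tfrac1d\mathbb E\|D\Pi(y)\|_F^2\le\tfrac1d\mathbb E\operatorname{tr}D\Pi(y)=\mathbb E\langle g,\Pi y\rangle=R^2-\theta\mu\le R^2.$$

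Hence $\sum_{j\ge2}(j-1)p_j\le p_0$. For $j\ge1$ we have $q-q^j\le(j-1)q(1-q)$ on $[0,1]$ and $q^j\ge q$ on $[-1,0]$. In both cases $\psi(q)-q\ge p_0(1-q)^2/2$. Therefore

$$2-2\psi(\cos\omega)\le\ell_\omega^2-p_0\ell_\omega^4/4\le(\ell_\omega-p_0\ell_\omega^3/8)^2.$$

(c) At $\theta=0$ we have $p_0=a$, so $1-p_1\le2a$. The linear part of $\Pi g$ is $Ag$, where $A=\mathbb ED\Pi(g)$ has $\operatorname{tr}A=d$ and $\operatorname{tr}A^2=p_1d$. Rounding its eigenvalues to $0$ or $1$ gives a projection $P_L$ with $\|A-P_L\|_F^2\le\operatorname{tr}(A-A^2)\le2ad$. The two errors are orthogonal, and their squares sum to at most $4a$.

(d) At $\theta=0$, acuteness gives $\psi(-1)\ge0$. Thus $1/2\le\sum_{j\text{ even}}p_j\le2a$. ∎

Choose increasing polyhedral cones $\mathcal C_j\ni v_0$ whose union is dense in $\mathcal C$. Their projections converge to $\Pi$ locally uniformly. The quantities $d,a,R,\mu$ converge as well, as do maxima of continuous functions over unit vectors in the cone.

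**Lemma S1.2.** *Almost surely, every $\mathcal C$-eigenvector of $X$ is a limit of $\mathcal C_j$-eigenvectors.*

*Proof.* Parametrize the admissible triples in (3) by $y\notin\mathcal C^\circ$, through

$$v=\Pi y/\|\Pi y\|,\qquad w=y-\Pi y,\qquad\lambda=\log\|\Pi y\|.$$

Fix $i$ and condition on the entries of $X$ outside row and column $i$. Where $v_i\ne0$, equation (3) can be solved for the remaining column. It then reads $Xe_i=\Psi(y)$, with $\Psi$ locally Lipschitz.

By the area formula, the points where $\Psi$ lacks an invertible derivative have a null image. So, almost surely, $\Psi-Xe_i$ has degree $\pm1$ on small balls around each of its zeros. The maps $\Psi_j$ built from $\mathcal C_j$ converge uniformly on these balls. Hence $\Psi_j-Xe_i$ has a zero there for all large $j$. ∎

By Fatou's lemma, it suffices to prove (6), and (S4) below, for polyhedral cones.

### S1.2 The matrix seen from an eigenvector

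Let $W_k$ be a $k\times k$ GOE matrix with off-diagonal variance $1$.

**Lemma S1.3.** *For $k\ge0$, $t\ge0$, and any symmetric $A$ of rank at most one,*

$$\int_{\mathbb R}e^{-(x-t)^2/4}\,\|\det(x-W_k-A)\|_{L^2}\,dx\le K(1+\|A\|)\int_0^\infty(1+r)^6r^ke^{-(r-t)^2/2}\,dr.$$

*Proof.* Kösters [12] proved that

$$\sum_k\mathbb E\det(x-W_k)^2\frac{z^k}{k!}=(1-z)^{-5/2}(1+z)^{-1/2}e^{x^2z/(1+z)}.$$

By Mehler's formula this says, in terms of the monic Hermite polynomials,

$$\mathbb E\det(x-W_k)^2=\sum_{j\le k}(k-j+1)\frac{k!}{j!}\mathrm{He}_j(x)^2. \tag{S1}$$

Let $I_j=\max_{r\ge0}r^je^{-(r-t)^2/2}$. The maximum is attained at $r_j\ge\sqrt j$, where $r_j(r_j-t)=j$. For $j\ge1$, put $s=r_j-t\le\sqrt j$. Cauchy's estimate for the generating function $e^{xz-z^2/2}$ on $|z|=s$ gives

$$e^{-(x-t)^2/4}|\mathrm{He}_j(x)|\le j!\,s^{-j}e^{s^2/2+ts}\max_{|\xi|\le s}e^{-(x-t-2\xi)^2/4}.$$

Since $ts=j-s^2$, Stirling's bound shows that the prefactor is at most $e\sqrt j\,I_j$. Thus

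$$\int e^{-(x-t)^2/4}|\mathrm{He}_j(x)|\,dx\le K(j+1)I_j,$$

and this also holds for $j=0$.

We have $I_{j+1}\ge\sqrt j\,I_j$ and $I_1\ge e^{-1/2}I_0$. Hence $\sqrt{k!/j!}\,I_j\le K\sqrt{k+1}\,I_k$ for $j\le k$. By (S1), the left side of the lemma is at most $K(k+1)^3I_k$ when $A=0$. A rank-one $A$ adds to the determinant $\pm\|A\|$ times a copy of $\det(x-W_{k-1})$, which costs a factor $K(1+\|A\|)$.

Finally, on $[r_k,r_k+1]$ the logarithm of $r^ke^{-(r-t)^2/2}$ has second derivative at least $-2$. So this function is at least $I_k/e$ there, while $k+1\le(1+r)^2$. ∎

Let $\Theta=\{j/\sqrt d:0\le j\le\lceil b\sqrt d\rceil\}$. For $\theta\in\Theta$, the *planted model* is

$$y=\theta v_0+g,\qquad v=\Pi y/\|\Pi y\|,\qquad G'=P_{v^\perp}\widetilde GP_{v^\perp},$$

where $\widetilde G$ is an independent copy of $G$. The next lemma transfers properties of this model to all eigenvectors, in the spirit of the planting argument of [1].

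**Lemma S1.4.** *Let $\mathcal C$ be polyhedral. For each $\theta\in\Theta$, let $\mathcal G_\theta$ be a Borel set of pairs $(y,G')$ with planted probability at least $1-p$. Call a $\mathcal C$-eigenvector $v$ of $Y$, with $w=Yv-\lambda v$, typical if*

$$(rv+w,\ P_{v^\perp}GP_{v^\perp})\in\mathcal G_\theta$$

*for some $r>0$ and some $\theta\in\Theta$ with $|\theta-b\langle v,v_0\rangle|\le d^{-1/2}$. Then the expected number of atypical $\mathcal C$-eigenvectors is at most $Kd^4\sqrt p$.*

*Proof.* In this proof multiply $Y,G,y,w,\lambda,r$ by $\sqrt d$, so that the Gaussians are standard. Put $B=b\sqrt d$ and $\alpha=\langle v,v_0\rangle\ge0$. Let $\phi_j$ be the standard Gaussian density in dimension $j$.

Fix a face $F$ of dimension $k+1$, with span $L$ and normal cone $N_F=\mathcal C^\circ\cap L^\perp$. An eigenvector in $\operatorname{relint}F$ corresponds to a decomposition

$$Y=\lambda vv^{\mathsf T}+wv^{\mathsf T}+vw^{\mathsf T}+Y',\qquad w\in N_F,\quad Y'v=0.$$

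The Jacobian of $(v,\lambda,w,Y')\mapsto Y$ is $|\det(\lambda-Y'_{L\cap v^\perp})|$, where the subscript denotes compression. By the area formula, the expected number of atypical eigenvectors in this face is

$$\int dv\int_{N_F}dw\ \phi_{n-1}(w-B\alpha P_{v^\perp}v_0)\int\frac{e^{-(\lambda-B\alpha^2)^2/4}}{\sqrt{4\pi}}\,\mathbb E\big[|\det(\lambda-Y'_{L\cap v^\perp})|\mathbf 1_{\rm atypical}\big]\,d\lambda.$$

Here $v$ ranges over unit vectors in $F$, and $Y'$ is a GOE matrix $G'$ on $v^\perp$ plus a rank-one matrix of norm at most $B$.

Typicality depends on $(v,w,G')$ and not on $\lambda$. Let $\chi(v,w)$ be the probability over $G'$ that it fails. Apply Cauchy–Schwarz, and then Lemma S1.3 with $t=B\alpha^2$. Substitute $y=rv+w$, for which $dy=r^k\,dr\,dv\,dw$. The sets $\operatorname{relint}F+N_F$ are disjoint. Summing over faces therefore bounds the expected count by

$$K(1+B)\int_{y\notin\mathcal C^\circ}(1+\|\Pi y\|)^6\,\chi^{1/2}\,\phi_n(y-B\alpha v_0)\,dy.$$

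Now $\phi_n(y-B\alpha v_0)\le e^{1/8}\sum_j\phi_n(y-jv_0)$, where the sum is over $j\in\{\lfloor B\alpha\rfloor,\lceil B\alpha\rceil\}$. For either value of $j$, the quantity $\chi$ is at most the planted probability, given $y$, that $\mathcal G_{j/\sqrt d}$ fails. By Cauchy–Schwarz, each integer $j$ contributes at most $Kd^3\sqrt p$ to the integral. Both $|\Theta|$ and $1+B$ are at most $K\sqrt d$. ∎

### S1.3 Three estimates at every eigenvector

Assume $a>0$, and put

$$\Gamma(\alpha)=\alpha R(b\alpha)-\mu(b\alpha),\qquad\Lambda(\alpha)=2R(b\alpha)-b\alpha^2,\qquad\Phi(u,v)=\big(a\|u-v\|^3/72\big)^2.$$

For a unit $v\in\mathcal C$ with $\alpha=\langle v,v_0\rangle$, let $\mathcal D(Y,v)$ be the largest of

$$|\Gamma(\alpha)|,\qquad|\langle v,Yv\rangle-\Lambda(\alpha)|,\qquad\sup_u\big\{\langle u,Yu\rangle-b\langle u-v,v_0\rangle^2+\Phi(u,v)\big\}-\Lambda(\alpha). \tag{S2}$$

Suprema over $u$ run over unit vectors in $\mathcal C$. With $e_\theta=m_\theta/\|m_\theta\|$, let

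$$T(Y)=\max_{\theta\in\Theta}|\langle e_\theta,(Y-bv_0v_0^{\mathsf T})e_\theta\rangle|.$$

**Proposition S1.5.** *For polyhedral $\mathcal C$ and $0<\tau\le\sqrt a/12$,*

$$\mathbb E\big[\mathbf 1_{T(Y)\le\tau}\,\#\{\mathcal C\text{-eigenvectors }v:\mathcal D(Y,v)>K\tau/a\}\big]\le Kd^5e^{-cd\tau^2}. \tag{S3}$$

*Consequently, for every closed convex cone with $a>0$ and every $\sigma\in(0,1]$,*

$$\mathbb P\{\text{some $\mathcal C$-eigenvector has }\mathcal D(Y,v)>\sigma\}\le Kd^5e^{-c\sigma^2a^2d}. \tag{S4}$$

*Proof.* The vectors $e_\theta$ are deterministic, so $\mathbb P(T>\tau)\le K\sqrt d\,e^{-cd\tau^2}$. Thus (S4) follows from (S3) with $\tau=\sigma a/K$, together with Lemma S1.2.

Lemma S1.4 with empty sets bounds the expected number of all eigenvectors by $Kd^4$. In proving (S3) we may therefore assume $d\ge3$ and $\tau^2\ge(\log d)/d$.

*Step 1: the planted model.* Fix $\theta$, and write $r=\|\Pi y\|$, $R=R(\theta)$ and $e=e_\theta$. Define $\mathcal G_\theta$ by the conditions

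$$|r-R|\le2\tau,\qquad|\langle v_0,\Pi y\rangle-\mu(\theta)|,\ \ |\langle e,\Pi y\rangle-\|m_\theta\||,\ \ |\langle e,g\rangle|,\ \ |\langle e,G'e\rangle|\le\tau, \tag{S5}$$

$$\sup_u\big\{\langle u,G'u\rangle+2\langle u,v\rangle\langle g,u\rangle+2\theta\langle v_0,u\rangle+\Phi(u,v)\big\}\le2R+K\tau. \tag{S6}$$

By concentration, (S5) fails with probability at most $Ke^{-cd\tau^2}$. We prove the same for (S6) by a conditional Gaussian comparison, a device also used in [5].

Condition on $g$ and put $z=P_{v^\perp}u$. The increments of $\langle z,\widetilde Gz\rangle$ are dominated by those of $2\|z\|\langle h,z\rangle$, because

$$4\big\|\|z\|z-\|z'\|z'\big\|^2-2\|zz^{\mathsf T}-z'z'^{\mathsf T}\|_F^2=2(\|z\|^2-\|z'\|^2)^2+4(\|z\|\|z'\|-\langle z,z'\rangle)^2.$$

Let $\omega(u)$ be the angle between $u$ and $v$. The conditional mean of the supremum in (S6) is then at most

$$\mathbb E_h\sup_u\{2\langle y_{\omega(u)},u\rangle+\Phi(u,v)\}+d^{-1/2}. \tag{S7}$$

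Take a grid $\Omega\subset[0,\pi]$ of mesh $\tau$, and define

$$\Xi=\max_{\omega\in\Omega}\big[(\|\Pi y_\omega\|-R)_++(\|\Pi y_\omega-\Pi y\|-R\ell'_\omega)_+\big]+|r-R|+\tau\sum_\pm\big(\|\Pi(\pm g)\|+\|\Pi(\pm h)\|\big).$$

Rounding $\omega(u)$ to the nearest $\omega\in\Omega$ changes $\langle y_{\omega(u)},u\rangle$ by at most $\Xi$. Also $\langle y_\omega,u\rangle\le\langle\Pi y_\omega,u\rangle$.

Project $\Pi y_\omega$ onto the ball of radius $R$, and then move it towards $Rv$. This produces a point $x$ within distance $\Xi$ of $\Pi y_\omega$, with $\|x\|\le R$ and $\|x-Rv\|\le R\ell'_\omega$. For this point,

$$2\langle x,u\rangle\le2R-\|x-Ru\|^2/R\le2R-R(\|u-v\|-\ell'_\omega)_+^2\le2R-\Phi(u,v)+K\tau.$$

So (S7) is at most $2R+K\tau+4\,\mathbb E_h\Xi$.

Lemma S1.1(b), concentration and $|\Omega|\le K\sqrt d$ give $\mathbb E\Xi\le K\tau$. The function $g\mapsto\mathbb E_h\Xi$ is $K$-Lipschitz. Concentration in $g$, and then in $\widetilde G$, proves (S6) with the required probability.

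*Step 2: typical eigenvectors.* By Lemma S1.4, it remains to bound $\mathcal D$ at a typical eigenvector when $T\le\tau$. Let $r,\theta$ witness typicality, and set $y=rv+w$ and $g=y-\theta v_0$. Then $\Pi y=rv$ and

$$Gv=g+(\lambda-r)v+(\theta-b\alpha)v_0.$$

Put $\Delta=\lambda-2r+b\alpha^2$. For any unit $u$, with $q=\langle u,v\rangle$, it follows that

$$\big|\langle u,Gu\rangle-\langle u,G'u\rangle-2q\langle g,u\rangle-q^2\Delta\big|\le2\tau. \tag{S8}$$

Take $u=e_\theta$. By (S5) and Lemma S1.1(a), $q\ge\sqrt a/8$. Since $T\le\tau$, inequality (S8) gives $|\Delta|\le K\tau/a$. This bounds the second quantity in (S2).

The first quantity is $O(\tau)$ by (S5), because $\langle v_0,\Pi y\rangle=r\alpha$. For the third, (S6) and (S8) give

$$\langle u,Yu\rangle+\Phi(u,v)\le2R(b\alpha)-2b\alpha\langle u,v_0\rangle+b\langle u,v_0\rangle^2+K\tau/a.$$

The right side equals $\Lambda(\alpha)+b\langle u-v,v_0\rangle^2+K\tau/a$. ∎

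## S2 Proof of Theorem 1

Fix a face $F$ with span $L$. The $\mathcal C$-eigenvectors in $\operatorname{relint}F$ are the unit eigenvectors $v$ of the compression $Z_L$ such that $v\in\operatorname{relint}F$ and $P_{L^\perp}Zv\in N_F$.

Each eigenvalue of $Z_L$ has two unit eigenvectors. A randomly signed one is uniform on the sphere of $L$ and independent of the eigenvalues. Given it and $Z_L$, the vector $P_{L^\perp}Zv$ is isotropic Gaussian. Both conditions therefore hold with probability equal to the Gaussian measure of $\operatorname{relint}F+N_F$, which is $\mathbb P(\Pi g\in\operatorname{relint}F)$. Summing over faces gives (5). ∎

## S3 Proof of Theorem 2

Here $b=0$, so all constants are universal. We may assume that $\mathcal C$ is polyhedral. Put $\tau=\varepsilon/K_*$, where $K_*$ is a large constant chosen last.

If $a\ge\tau^2$, then (6) follows from (S4), since $\Lambda\equiv2$. If $\tau^2\kappa\le1$, then (6) is trivial. So assume

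$$\sqrt a<\tau,\qquad\tau^2\kappa>1.$$

We show that, outside an event of probability $Kd^5e^{-c\tau^2\kappa}$, all $\mathcal C$-eigenvalues of $G$ are $2+O(\tau)$. This implies (6). Call an event *likely* if it fails with probability at most $Ke^{-c\tau^2\kappa}$.

Let $e=m/\|m\|$. Adjoining $e$ to the subspace of Lemma S1.1(c) gives a subspace $L\ni e$ with

$$(\mathbb E\|\Pi g-P_Lg\|^2)^{1/2}\le3\sqrt a,\qquad\dim L=(1+O(\tau))d.$$

We test the resolvent of $G_L$ in the direction $e$, at the points

$$\zeta=E+\mathrm ia,\qquad E\in a\mathbb Z\cap[-4,4].$$

There are at most $9d$ such points.

*Step 1: a typical matrix.* We need a weak form of the isotropic semicircle law [11] with exponential tails, and we prove it directly.

Let $H$ be the compression of $G$ to a fixed subspace of dimension $N=(1+O(\tau))d$. Put $Q=(H-\zeta)^{-1}$ and $s=\operatorname{tr}Q/N$. Then $\|Q\|\le1/a$ and $\|Q\|_F^2=N\operatorname{Im}s/a$. For fixed real vectors $x,x'$, it is likely that

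$$|x^{\mathsf T}Qx'-s\langle x,x'\rangle|\le\tau(1+|s|)\|x\|\|x'\|. \tag{S9}$$

To see this, polarization and rotation invariance let us take $x=x'=\xi/\|\xi\|$, with $\xi$ an independent standard Gaussian vector. The Hanson–Wright inequality [16] states that

$$\mathbb P(|\xi^{\mathsf T}A\xi-\operatorname{tr}A|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.$$

Apply it to the real and imaginary parts of $Q-sI$, with $t=\tau(1+|s|)N/4$. Together with $\|\xi\|^2\ge N/2$, this gives (S9).

By interlacing, deleting one dimension changes $s$ by $O(1/\kappa)=O(\tau)$. Now take $H=G_L$. Let $Q'$ be the resolvent of its compression to $L\cap e^\perp$, and let $z_0=P_{L\cap e^\perp}Ge$, which is independent of $Q'$. Schur's formula reads

$$e^{\mathsf T}Qe\,\big(\langle e,Ge\rangle-\zeta-z_0^{\mathsf T}Q'z_0\big)=1.$$

It is likely that $|\langle e,Ge\rangle|\le\tau$ and $\|z_0\|^2=1+O(\tau)$. Applying (S9) twice gives

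$$\big(s+O(\tau)(1+|s|)\big)\big(\zeta+s+O(\tau)(1+|s|)\big)=-1.$$

For small $\tau$ this forces $|s|\le K$. Hence it is likely that

$$e^{\mathsf T}(G_L-\zeta)^{-1}e=s+O(\tau),\qquad1+\zeta s+s^2=O(\tau),\qquad1/K\le|s|\le K. \tag{S10}$$

Let $\mathcal E$ be the event that (S10) holds at every grid point and that $\sup_u|\langle u,Gu\rangle|\le3$. The bound $\mathbb E\sup_u\langle u,Gu\rangle\le2$ from [6, Eq. (8)], concentration and a union bound give $\mathbb P(\mathcal E^c)\le Kde^{-c\tau^2\kappa}$.

*Step 2: the planted model.* Write $g=rv+w$ with $rv=\Pi g$. It is likely that

$$|r-1|\le\tau,\qquad\|\Pi g-P_Lg\|\le4\sqrt a,\qquad|\langle e,\Pi g\rangle-\sqrt a|\le\tau\sqrt a,\qquad|\langle e,g\rangle|\le\tau\sqrt a.$$

Set

$$q=\|P_Lv\|,\qquad x=P_Lv/q,\qquad x'=x-qv,\qquad L'=L\cap x^\perp.$$

The vectors $v$, $x'$ and the subspace $L'$ are mutually orthogonal. Moreover $\|x'\|=\operatorname{dist}(v,L)\le5\sqrt a$ and $\|P_Lw\|\le4\sqrt a$.

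For any $\lambda$, compress the matrix $\lambda vv^{\mathsf T}+wv^{\mathsf T}+vw^{\mathsf T}+G'$ to $L=\mathbb Rx\oplus L'$. The result is

$$\begin{pmatrix}\lambda'&z^{\mathsf T}\\z&G'_{L'}\end{pmatrix},\qquad\lambda'=\lambda q^2+2q\langle w,x\rangle+\langle x',G'x'\rangle,\qquad z=qP_{L'}w+P_{L'}G'x'.$$

Given $g$, the block $G'_{L'}$ is a rescaled GOE matrix. It is independent of $P_{L'}G'x'\sim\mathsf N(0,\|x'\|^2I_{L'}/d)$. It is therefore likely that $|\langle x',G'x'\rangle|\le\tau$ and

$$\|z\|\le K\sqrt a,\qquad\langle e,x\rangle=\sqrt a\,(1+O(\tau)),\qquad\langle e,z\rangle=-\sqrt a\,(1+O(\tau)). \tag{S11}$$

Here we used $\langle e,x\rangle=\langle e,v\rangle/q$ and $\langle e,P_{L'}w\rangle=\langle e,w\rangle-\langle e,x\rangle\langle x,w\rangle$.

Put $e'=P_{L'}e$. Let $\mathcal G_0$ require all the events of this step, together with (S9) for $H=G'_{L'}$, for all pairs from $\{e',z\}$ and all grid points. It does not involve $\lambda$, and it fails with probability at most $Kde^{-c\tau^2\kappa}$. By Lemma S1.4, all eigenvectors are typical outside an event of probability $Kd^5e^{-c\tau^2\kappa}$.

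*Step 3: comparison.* On $\mathcal E$, take a typical eigenvector with eigenvalue $\lambda$. Then $|\lambda|\le3$ and $\lambda'=\lambda+O(\tau)$. Choose a grid point with $|E-\lambda'|\le a$, and let $Q=(G'_{L'}-\zeta)^{-1}$. Block inversion gives

$$e^{\mathsf T}(G_L-\zeta)^{-1}e=e'^{\mathsf T}Qe'+\frac{(\langle e,x\rangle-e'^{\mathsf T}Qz)^2}{\lambda'-\zeta-z^{\mathsf T}Qz}.$$

Let $s$ be as in (S10). The normalized trace of $Q$ is $s+O(\tau)$, so the left side and the first term on the right are both $s+O(\tau)$. By (S9) and (S11), the numerator is $a(1+s+O(\tau))^2$, and the denominator has modulus at most $Ka$. Consequently $|1+s|^2=O(\tau)$.

On the other hand, (S10) gives

$$(1+s)^2=(2-\zeta)s+O(\tau),\qquad|s|\ge1/K.$$

Thus $\zeta=2+O(\tau)$, and so $\lambda=2+O(\tau)$. The implied constant does not depend on $K_*$, so choosing $K_*$ large completes the proof. ∎

*Proof of Proposition 3.1.* An ordinary unit eigenvector that lies in $\mathcal C$ solves (3). The eigenvector matrix of $Z$ can be taken Haar distributed and independent of the eigenvalues. Its first $k$ rows have the law of $(AA^{\mathsf T})^{-1/2}A$, where $A$ is a standard Gaussian $k\times n$ matrix.

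Since $k\le\log_2n$ eventually, with high probability $\|\sqrt n(AA^{\mathsf T})^{-1/2}-I\|\le n^{-1/3}$. Every column of $A$ with all entries in $[1/\log n,\log n]$ then yields an eigenvector in $\mathcal C$. The columns have this property independently, with probability at least $c2^{-k}$.

By Wigner's law, a fixed set of $\Omega(n)$ indices has its eigenvalues in the given interval with high probability. Since $n2^{-k}\to\infty$, with high probability one of these columns has the property. ∎

## S4 Proof of Theorem 3

Since $\widehat v^{\rm ML}$ is a $\mathcal C$-eigenvector, the theorem follows from (S4) and the next deterministic lemma.

**Lemma S4.1.** *Under (7) and (8), there is $\sigma_0=\sigma_0(a_0,b_0,\varepsilon)\in(0,1]$ with the following property. If unit vectors $u,v\in\mathcal C$ have $\mathcal D(Y,u),\mathcal D(Y,v)\le\sigma_0$, then $|\langle v,v_0\rangle-\alpha_*|\le\varepsilon$ and $\|u-v\|\le\varepsilon$.*

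*Proof.* Write

$$\Gamma(\alpha)=\alpha(R(b\alpha)-b)-\nu(b\alpha),\qquad\nu(\theta)=\mu(\theta)-\theta.$$

The function $\nu$ is non-negative and nonincreasing. Since $\Gamma(0)\le0\le\Gamma(1)$, the largest zero $\alpha_*$ exists.

Put $R_*=R(b\alpha_*)$. Then $R_*\ge b$. This is immediate if $\alpha_*>0$. If $\alpha_*=0$, it follows from $\Gamma>0$ on $(0,1]$.

Decompose

$$\Gamma(\alpha)=\alpha(R(b\alpha)-R_*)+\big[\alpha(R_*-b)-\nu(b\alpha)\big].$$

Both terms vanish at $\alpha_*$ and have the sign of $\alpha-\alpha_*$. Using $(R^2)'\ge2\theta$ and $R(b\alpha)\le1+b$, we obtain

$$|\Gamma(\alpha)|\ge|\alpha-\alpha_*|\Big(\frac{b^2\alpha^2}{2+2b}+R_*-b\Big).$$

Now let $\alpha=\langle v,v_0\rangle$, so that $|\Gamma(\alpha)|\le\sigma_0$. There are three cases.

- If $b\le1/2$, the last factor is at least $1/2$.
- If $1/2<b\le1$, then $R_*\ge(1+\alpha_*^2/4)^{1/2}$. The factor is at least $(\alpha^2+\alpha_*^2)/12\ge|\alpha-\alpha_*|^2/12$.
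- If $b>1$, then (8) gives $\mu(0)\ge a_0$. Hence $(1+b)\alpha\ge a_0-\sigma_0$, and the factor is bounded below.

In every case $|\alpha-\alpha_*|\to0$ uniformly as $\sigma_0\to0$. The same holds for $u$. Finally, $\Lambda$ is $K$-Lipschitz, so (S2) gives

$$\Phi(u,v)\le2\sigma_0+K|\langle u-v,v_0\rangle|.$$

Since $a\ge a_0$, this makes $\|u-v\|$ small. ∎

## S5 Proof of Theorem 4

We transfer the first moment bound (S3) to approximate eigenvectors. Huang and Sellke [9] introduced such a transfer for smooth landscapes. The argument here is adapted to the faces of the orthant.

Now $d=n/2$ and $a=1/\pi$. Put $K_0=b_0+5$. For unit vectors $v,v'\in\mathcal C$, measure the distance between pairs $(Y,v)$ and $(Y',v')$ by $\|Y-Y'\|+\|v-v'\|$.

**Lemma S5.1.** *For each $\sigma\in(0,1)$ there are $\eta,n_0>0$, depending only on $\sigma,b_0$, with the following property. Let $\mathcal B$ be a closed set of pairs with $\|Y\|\le K_0$, and let $\mathcal B^\sigma$ be its $\sigma$-neighborhood. For $n\ge n_0$,*

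$$\mathbb P\{\text{some $\eta$-eigenvector has }(Y,v)\in\mathcal B\}\le e^{K\sigma n}\,\mathbb E\#\{\mathcal C\text{-eigenvectors with }(Y,v)\in\mathcal B^\sigma\}+e^{-n}.$$

*Proof.* Let $\mathbb P_0$ be the law of $Y$ at $b=0$. The likelihood ratio is

$$\mathcal L(Y)=\exp\{db\langle v_0,Yv_0\rangle/2-db^2/4\}.$$

It changes by a factor at most $e^{K\sigma n}$ when $Y$ moves by $\sigma$. It is at most $e^{K_1n}$ on $\{\|Y\|\le K_0\}$, for some $K_1=K_1(b_0)$. Put $M=K_1+5$, and choose small constants in this order:

- $p_1$, so that at most $e^{\sigma n}$ subsets of $[n]$ have size at most $p_1n$;
- $\xi$, as required in Steps 3 and 4;
- $p_2$, so that $(3/\xi)^{p_2}\le e^\sigma$;
- $\gamma\le\xi$, as required in Step 1.

Finally set $\eta=\gamma\xi$.

*Step 1: short spectral windows.* Outside an event of $\mathbb P_0$-probability $e^{-Mn}$, no principal submatrix $Y_F$ has more than $p_2n$ eigenvalues in an interval of length $2\gamma$ inside $[-K_0-2,K_0+2]$.

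Indeed, only $|F|\ge p_2n$ matters. Dominate the indicators of these intervals by $K/\gamma$ functions $f$ with values in $[0,1]$, Lipschitz constant $1/\gamma$ and supports of length $6\gamma$. Wigner's law gives $\mathbb E_0\operatorname{tr}f(Y_F)\le K\gamma n+o(n)\le p_2n/2$. The trace is $\sqrt n/\gamma$-Lipschitz in Frobenius norm, so it exceeds $p_2n$ with probability at most $e^{-c\gamma^2p_2^2n^2}$. A union bound proves the claim.

*Step 2: rotating within a window.* Fix a nonempty $F\subseteq[n]$ and an interval $J$ of indices with $1\le|J|\le p_2n$. Let $E_{F,J}$ be the event that some $\eta$-eigenvector $v$ has support $F$ and $(Y,v)\in\mathcal B$, and that $J$ indexes the eigenvalues of $Y_F$ within $\gamma$ of its $\lambda$.

On this event $\|(Y_F-\lambda)v\|\le\eta$. So $v$ is within $2\xi$ of a unit vector in the span $U_J$ of the corresponding eigenvectors.

Obtain $Y^1$ by conjugating only the block $Y_F$ by a Haar orthogonal transformation of $U_J$. Let $u$ be the transformed eigenvector of index $\min J$. Under $\mathbb P_0$, the matrix $Y^1$ has the law of $Y$, and $u$ is that eigenvector of $Y^1_F$ with a uniform sign.

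On $E_{F,J}$ we have $\|Y^1-Y\|\le2\gamma$. With conditional probability at least $(\xi/3)^{|J|}\ge e^{-\sigma n}$, we also have $\|u-v\|\le3\xi$. In that case, with $z=(Y^1u)_{F^c}$, the negative part of $x=(u,-z)$ has norm at most $K\xi$.

*Step 3: few signs are wrong.* Under $\mathbb P_0$, the vector $x$ has the law of $(h_F/\|h_F\|,h_{F^c})$. Choose a constant $H\ge1$ with $\mathbb P(\|h\|>H)\le e^{-Mn}/2$. The probability that some $\lceil p_1n\rceil$ coordinates of $h$ have total norm at most $KH\xi$ is at most $2^n(KH\xi/\sqrt{p_1})^{p_1n}$.

So for small $\xi$, outside an event of probability $e^{-Mn}$, a negative part of $x$ of norm at most $K\xi$ involves at most $p_1n$ coordinates.

*Step 4: correcting the signs.* Fix a set $S$ with $|S|\le p_1n$, and let $\Sigma$ flip the signs in $S$. First add $(\Sigma z-z)u^{\mathsf T}$ and its transpose to $Y^1$. Then conjugate the whole matrix by the plane rotation of $\mathbb R^F$ that takes $u$ to $\Sigma u$, using $-I_F$ if $\Sigma u=-u$. Call the result $Y^S$.

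Both operations preserve the joint $\mathbb P_0$-law of the matrix and its marked eigenvector. The first does so because, given $Y^1_F$ and $u$, the vector $z$ is isotropic Gaussian and independent of the rest of the matrix. The second does so because this law is invariant under orthogonal maps of $\mathbb R^F$, and $\Sigma u$ is uniform. By construction,

$$Y^S\Sigma u=\langle u,Y^1u\rangle\,\Sigma u+\Sigma z.$$

Suppose the events of Step 2 hold and $S$ is the set of negative coordinates of $x$. Then $\Sigma u$ is almost surely a $\mathcal C$-eigenvector of $Y^S$ with support $F$. Moreover $(Y^S,\Sigma u)$ is within $K\xi\le\sigma$ of $(Y,v)$.

Let $\mathcal N_F$ count the $\mathcal C$-eigenvectors with support $F$ and $(Y,v)\in\mathcal B^\sigma$. Summing over $S$ gives

$$e^{-\sigma n}\,\mathbb E_0[\mathcal L\,\mathbf 1_{E_{F,J}}]\le e^{K\sigma n}\,\mathbb E_0[\mathcal L\,\mathcal N_F]+e^{-5n}.$$

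Now sum over the sets $F$ and the at most $n^2$ intervals $J$, and add the exceptional event of Step 1. ∎

*Proof of part 1.* Take $\sigma_0$ from Lemma S4.1. Choose $\tau\le\sqrt a/12$ so that the threshold $K\tau/a$ in (S3) is less than $\sigma_0/2$. Let

$$\mathcal B=\{(Y,v):\|Y\|\le K_0,\ T(Y)\le\tau/2,\ \mathcal D(Y,v)\ge\sigma_0\}.$$

The functions $T$ and $\mathcal D$ are $K$-Lipschitz on $\{\|Y\|\le K_0+1\}$. For small $\sigma$, therefore, (S3) bounds the expected number of eigenvectors in $\mathcal B^\sigma$ by $Kn^5e^{-cn\tau^2}$.

Decrease $\sigma$ until $K\sigma<c\tau^2/2$, and apply Lemma S5.1. The conditions $\|Y\|\le K_0$ and $T\le\tau/2$ fail with exponentially small probability. So, outside an event of exponentially small probability, every $\eta$-eigenvector of $Y=\sqrt2X$ has $\mathcal D<\sigma_0$. Lemma S4.1 now gives (9).

*Proof of part 2.* Work on the additional event $\|Z\|\le5/2$, which also fails with exponentially small probability. Then $A=X+3I$ satisfies $0\prec A\preceq KI$.

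Put $f(v)=\langle v,Xv\rangle$ and $\Delta_t=v^{t+1}-v^t$. Since $v^{t+1}$ maximizes $\langle Av^t,\cdot\rangle$ over unit vectors in $\mathcal C$,

$$f(v^{t+1})-f(v^t)=2\langle Av^t,\Delta_t\rangle+\langle\Delta_t,A\Delta_t\rangle\ge\|A\Delta_t\|^2/K. \tag{S12}$$

The Moreau decomposition of $Av^t$ shows that $v^{t+1}$ is an $\|A\Delta_t\|$-eigenvector.

Let $\eta$ correspond to $\varepsilon$ in part 1. Choose $\varepsilon'$ so that $\|v-\widehat v^{\rm ML}\|\le\varepsilon'$ implies $f(\widehat v^{\rm ML})-f(v)\le\eta^2/K$, with $K$ as in (S12). Let $\eta'$ correspond to $\varepsilon'$.

Since $f$ is bounded, (S12) produces an $\eta'$-eigenvector within $O(1+\eta'^{-2})$ steps. That iterate is within $\varepsilon'$ of $\widehat v^{\rm ML}$, so every later increment of $f$ is at most $\eta^2/K$. By (S12), every later iterate is an $\eta$-eigenvector, and hence satisfies (9). ∎
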